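# A sharp regularity threshold for stochastic dynamics on learned charts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion on an unknown submanifold can be simulated by learning a chart and converting the ambient drift and covariance into latent coefficients. The decoder-side conversion contains the Hessian of the chart, whereas the $\rho$-metric of Hill and Ye sees only positions and tangent planes. Their convergence theory therefore assumes that the charts converge in $W^{2,\infty}$. We determine how much regularity is really needed. Suppose that well-conditioned charts converge in $\rho$ and that their tangent projectors share a modulus of continuity $\omega$. In latent dimension at least two, this forces the dynamics to converge if and only if
$$\int_0^1\frac{\omega(r)^3}{r^2}\,dr<\infty .$$
Thus the critical Hölder exponent is $1/3$, and the endpoint fails. When the integral is finite, path laws and mean first-passage times converge, although neither Hessians nor Jacobians need converge. When it is infinite, every smooth vector field occurs as a spurious drift along some sequence of charts converging in $C^{1,\omega}$, for every target and with exact data.

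## 1 Introduction

Consider a diffusion on a $d$-dimensional manifold in $\mathbb R^D$, observed through its ambient drift $b$ and covariance $\Lambda$. A learned chart $\phi$ turns these observations into an SDE in $d$ variables. The decoder-side rule projects the noise onto the learned tangent plane, subtracts the Itô correction from $b$, and projects what remains. This is the Itô-vector projection of Armstrong and Brigo [1, 2].

Hill and Ye [12] observe that $\Lambda$ reveals the tangent planes. They train the chart in a metric $\rho$ that combines reconstruction error with tangent-projector error, and they prove generalization bounds in $\rho$. To pass from charts to dynamics, they analyze the decoder-side coefficients under the additional assumption of $W^{2,\infty}$ convergence. Finding a weaker sufficient condition is left open [12, §4.3 and Appendix A.1]. We ask for the exact condition:

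> How regular must the learned tangent planes be for convergence in $\rho$ to imply convergence of the dynamics, and which limits occur when they are rougher?

Earlier work points to the Hölder exponent $1/2$. A $C^{1,\alpha}$ chart gives a covariance with $\alpha$ derivatives and a drift with $\alpha-1$ derivatives. The theory of SDEs with distributional drift [11, 18] applies to such coefficients down to $\alpha=1/2$. De Lellis and Inauen [8] show that $1/2$ is critical for the ambient connection of an isometric immersion to agree with the Levi-Civita connection. Inauen and Menon [13] treat extrinsic Brownian motion on $C^{1,\alpha}$ embeddings for $\alpha>1/2$.

Two other effects are related to ours. Corrugations of order-one slope change the diffusion tensor of Brownian motion on a surface [9]. Anisotropic noise that is misaligned with a reflecting wall causes transport along the wall [4]. Neither gives a stability threshold for projected SDEs, and we know of no earlier one.

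The exponent turns out to be $1/3$. The Itô correction enters the latent drift only through the induced metric, and in suitable coordinates this metric has twice the Hölder regularity of the tangent planes. The obstruction that remains is cubic. Wrinkles of slope $a$ and frequency $k$ on a slightly tilted chart produce a drift proportional to $a^3k$, and the contributions of different scales add. The same count gives Onsager's exponent for the Euler equations [5], and our three-wave profiles follow the triad constructions used there [10].

**Contributions.**

1. If $\int_0^1\omega^3r^{-2}dr<\infty$, then $\rho$-convergence and a common modulus $\omega$ for the tangent projectors imply convergence of the dynamics (Theorem 3.4). This replaces the $W^{2,\infty}$ assumption by a bound on first-order geometry.
2. If the integral diverges and $d\ge2$, then charts converging in $C^{1,\omega}$ can add any prescribed smooth drift (Theorem 4.4). The condition is therefore sharp for every concave modulus.
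3. Along these charts all three chart-learning losses of [12] vanish in the limit. The encoder-pullback dynamics converge to the truth, while the decoder-side dynamics do not (Corollary 5.3).

**Outline.** Section 2 fixes the setting and the notion of convergence. Section 3 proves sufficiency, and Section 4 constructs the spurious drifts. Section 5 draws consequences for learning, and Section 6 discusses limitations.

## 2 From Charts to Dynamics

Throughout, $\Omega\subset\mathbb R^d$ is bounded, open and convex, and $d<D$. A *chart* is a smooth immersion $\phi:\bar\Omega\to\mathbb R^D$. We write
$$g=D\phi^\top D\phi,\qquad D\phi^\dagger=g^{-1}D\phi^\top,\qquad P_\phi=D\phi\,D\phi^\dagger,$$
$$\rho(\phi,\psi)^2=\|\phi-\psi\|_{L^2}^2+\tfrac12\|P_\phi-P_\psi\|_{F,L^2}^2 .$$
A colon denotes the Frobenius contraction, applied componentwise to vector-valued forms.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Put
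$$\operatorname{osc}_rf=\sup_{|z-z'|\le r}|f(z)-f(z')|,\qquad [f]_\omega=\sup_{r>0}\frac{\operatorname{osc}_rf}{\omega(r)},\qquad \mathcal I(\omega)=\int_0^1\frac{\omega(r)^3}{r^2}\,dr,$$
and $\|\phi\|_{C^{1,\omega}}=\|\phi\|_{C^1}+[D\phi]_\omega$. By concavity, $\omega(r)/r$ is nonincreasing. In particular, convergence in $C^2(\bar\Omega)$ implies convergence in $C^{1,\omega}$.

### 2.1 The decoder-side generator

A *diffusion operator* is an operator $\frac12\Sigma:\nabla^2+\mu\cdot\nabla$ with smooth coefficients and positive definite $\Sigma$. *Ambient data* are smooth maps $b:\bar\Omega\to\mathbb R^D$ and $\Lambda:\bar\Omega\to S_+^D$. As in [12, Theorem 4.9], a chart and ambient data determine
$$\Sigma_\phi=D\phi^\dagger\Lambda(D\phi^\dagger)^\top,\qquad \mu_\phi=D\phi^\dagger\bigl(b-\tfrac12\Sigma_\phi:\nabla^2\phi\bigr),\qquad L_\phi=\tfrac12\Sigma_\phi:\nabla^2+\mu_\phi\cdot\nabla .$$

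**Assumption 2.1 (Target).** The target chart $\phi_\star$ is an embedding. The target generator $L_\star$ has coefficients $(\mu_\star,\Sigma_\star)$ that are smooth on $\bar\Omega$, with $\Sigma_\star>0$ there. The exact data are
$$b=D\phi_\star\mu_\star+\tfrac12\Sigma_\star:\nabla^2\phi_\star,\qquad \Lambda=D\phi_\star\Sigma_\star D\phi_\star^\top .$$

With these data $L_{\phi_\star}=L_\star$, and $\Sigma_\phi>0$ whenever $P_\phi$ is uniformly close to $P_{\phi_\star}$.

**Lemma 2.2 (Intrinsic form).** *Let $\Gamma[g]$ be the Christoffel symbols of $g$, viewed as an $\mathbb R^d$-valued bilinear form. Then*
$$\mu_\phi=D\phi^\dagger b-\tfrac12\Sigma_\phi:\Gamma[g].\tag{2.1}$$
*If $\alpha$ is a diffeomorphism and $L_{\phi\circ\alpha}$ is formed from $(b\circ\alpha,\Lambda\circ\alpha)$, then $L_{\phi\circ\alpha}(f\circ\alpha)=(L_\phi f)\circ\alpha$.*

*Proof.* The identity $\partial_l\phi\cdot\partial_{ij}\phi=\frac12(\partial_ig_{jl}+\partial_jg_{il}-\partial_lg_{ij})$ gives $D\phi^\dagger\nabla^2\phi=\Gamma[g]$, and hence (2.1). Therefore $L_\phi f=\frac12\Sigma_\phi:\operatorname{Hess}_gf+D\phi^\dagger b\cdot\nabla f$. Here $\Sigma_\phi$ transforms as a tensor and $D\phi^\dagger b$ as a vector. ∎

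### 2.2 Convergence of generators

The drifts below need not converge, so we allow the test functions to vary. For diffusion operators on an open set $O$, write $L_n\leadsto L$ if for every $f\in C_c^\infty(O)$ there are $f_n\in C_c^\infty(O)$ with
$$\|f_n-f\|_\infty+\|L_nf_n-Lf\|_\infty\to0 .$$
This is the usual extended limit of generators [16].

**Lemma 2.3 (Local criterion and diagonal sequences).**

*(i) Suppose that each point has a neighborhood carrying smooth $\mathbb R^d$-valued maps $u_n$ and a diffeomorphism $u$ such that, uniformly there,*
$$u_n\to u,\qquad L_nu_n\to Lu,\qquad Du_n\Sigma_nDu_n^\top\to Du\,\Sigma\,Du^\top.\tag{2.2}$$
*Then $L_n\leadsto L$.*

*(ii) If $L_{m,n}\leadsto L_m$ for each $m$, and $L_m\leadsto L$, then $L_{m,n(m)}\leadsto L$ whenever $n(m)$ grows fast enough.*

*Proof.* **(i)** By a partition of unity, assume that $f=F\circ u$ is compactly supported in one such neighborhood. Take a cutoff $\zeta$ in that neighborhood, equal to $1$ near $\operatorname{supp}f$, and put $f_n=\zeta\,(F\circ u_n)$. For large $n$, the function $F\circ u_n$ vanishes near $\operatorname{supp}\nabla\zeta$. The chain rule and (2.2) give the claim.

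**(ii)** Set $\delta(L',f)=\inf_{f'}(\|f'-f\|_\infty+\|L'f'-Lf\|_\infty)$. This is $1$-Lipschitz in $f$ for the separable norm $\|f\|_\infty+\|Lf\|_\infty$, and $\limsup_n\delta(L_{m,n},f)\le\delta(L_m,f)$. Diagonalize over a countable dense set of test functions. ∎

The next lemma shows that this convergence controls the quantities of interest.

**Lemma 2.4 (Paths and passage times).** *Let $L_n\leadsto L$ on $\Omega$, let $U\Subset\Omega$ be open with smooth boundary, and let $z_n\to z_0\in U$. Let $Z^n$ and $Z$ be the corresponding diffusions, started at $z_n$ and $z_0$ and stopped at their exit times $\tau_n$ and $\tau$ from $U$. Then*
$$(Z^n,\tau_n)\Rightarrow(Z,\tau),\qquad \mathbb E\tau_n\to\mathbb E\tau .$$
*If $\phi_n\to\phi_\star$ uniformly, then also $\phi_n(Z^n)\Rightarrow\phi_\star(Z)$.*

*Proof.* Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $\bar U$. The operators $\zeta^2L_n$ and $\zeta^2L$ come from SDEs with smooth, compactly supported coefficients. They generate Feller semigroups on $C_0(\mathbb R^d)$ with core $C_c^\infty(\mathbb R^d)$.

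Each $f$ in this core is the sum of a function in $C_c^\infty(\Omega)$ and a function vanishing near $\operatorname{supp}\zeta$. Hence there are $f_n\to f$ with $\zeta^2L_nf_n\to\zeta^2Lf$ uniformly. The Trotter–Kurtz theorem states that such convergence on a core, together with convergence of the initial laws, implies weak convergence of the Feller processes [16, Theorems 1.6.1 and 4.2.5].

The limit process is nondegenerate near $\partial U$, so it leaves $\bar U$ immediately after hitting $\partial U$. The exit time is therefore almost surely a continuous functional of the path. The continuous mapping theorem gives both weak limits.

Finally, choose $f\in C_c^\infty(\Omega)$ with $Lf\ge2$ on $U$, for instance a multiple of $e^{\lambda z^1}$ there with $\lambda$ large. Then $L_nf_n\ge1$ on $U$ for large $n$. Dynkin's formula gives $\sup_z\mathbb E_z\tau_n\le2\|f_n\|_\infty\le C$, and the Markov property gives $\mathbb E\tau_n^2\le2C^2$. Thus the $\tau_n$ are uniformly integrable. ∎

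## 3 Convergence Under the Cubic Dini Condition

By (2.1), the singular part of the drift is a product of the covariance with a derivative of the metric. Section 3.1 gives spaces in which this product is controlled. Section 3.2 constructs coordinates in which the metric lies in the required space.

### 3.1 Critical spaces and stability

Let $\Delta_j$, $j\ge-1$, be the Littlewood–Paley blocks on $\mathbb R^d$. The Besov space $B^s_{\infty,q}$ has norm $\|(2^{js}\|\Delta_jf\|_\infty)_j\|_{\ell^q}$. We use
$$\mathcal A=B^{1/3}_{\infty,3},\qquad \mathcal G=B^{2/3}_{\infty,3/2},\qquad \mathcal B=B^{-1/3}_{\infty,3/2}$$
for the covariance, the metric and the drift, respectively. The subscript "loc" refers to multiplication by arbitrary cutoffs. We need the following standard facts [3, Chapter 2], [17, §2.5.12].

**(B1)** For $0<s<1$, an equivalent norm on $B^s_{\infty,q}$ is
$$\|f\|_\infty+\|r^{-s}\operatorname{osc}_rf\|_{L^q((0,1),dr/r)}.$$
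Hence $\|fh\|_{\mathcal A}\le C(\|f\|_\infty\|h\|_{\mathcal A}+\|f\|_{\mathcal A}\|h\|_\infty)$. By dominated convergence, a uniformly convergent sequence converges in $B^s_{\infty,q}$ if its oscillations have a common bound with finite weighted norm. In particular, a sequence that is bounded in $\mathcal G$ and tends to $0$ uniformly tends to $0$ in $\mathcal A$.

**(B2)** The maps $\nabla:\mathcal G\to\mathcal B$ and $L^\infty\hookrightarrow\mathcal B$ are bounded. The resolvent $\mathcal R=(1-\frac12\Delta)^{-1}$ satisfies
$$\|\mathcal Rf\|_\infty+\|\nabla\mathcal Rf\|_{\mathcal G}+\|\nabla^2\mathcal Rf\|_{\mathcal B}\le C\|f\|_{\mathcal B}.$$
For dyadic $r\le1$, we have $\|f(r\,\cdot)\|_{\mathcal B}\le Cr^{-1/3}\|f\|_{\mathcal B}$.

**(B3)** A sequence that is bounded in $L^\infty$ and converges in distributions converges in $\mathcal B_{\rm loc}$. Indeed, after a cutoff each block converges uniformly, and the weights $2^{-j/3}$ control the tail.

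**Lemma 3.1 (Critical product).** *There is a decomposition $fh=f\prec h+S(f,h)$ with*
$$\|f\prec h\|_{\mathcal B}\le C\|f\|_\infty\|h\|_{\mathcal B},\qquad \|S(f,h)\|_\infty\le C\|f\|_{\mathcal A}\|h\|_{\mathcal B}.$$
*In particular, multiplication is bounded from $\mathcal A\times\mathcal B$ to $\mathcal B$.*

*Proof.* Let $f\prec h=\sum_{i\le j-2}\Delta_if\,\Delta_jh$ be Bony's paraproduct. The first bound is the standard paraproduct estimate [3, Theorem 2.82]. Put $c_i=2^{i/3}\|\Delta_if\|_\infty$ and $c_j'=2^{-j/3}\|\Delta_jh\|_\infty$. By the inequalities of Young and Hölder, the remaining terms are bounded by
$$\sum_{j\le i+1}2^{(j-i)/3}c_ic_j'\le C\|c\|_{\ell^3}\|c'\|_{\ell^{3/2}}.\qquad∎$$

The following lemma is a version of Zvonkin's transformation [19] for distributional drifts, as in [11, 18]. It allows a preliminary corrector $\chi_n$, which we use in Section 4.

**Lemma 3.2 (Stability).** *Let $L_n$ and $L$ be diffusion operators on an open set, with coefficients $(\mu_n,\Sigma_n)$ and $(\mu,\Sigma)$. Assume that:*

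- *$\Sigma_n$ is bounded in $\mathcal A_{\rm loc}$ and converges to $\Sigma$ locally uniformly;*
- *$\mu_n$ is bounded in $\mathcal B_{\rm loc}$;*
- *there are smooth $\chi_n\to0$ in $C^1_{\rm loc}$ with $e_n:=L_n(\mathrm{id}+\chi_n)-\mu\to0$ in $\mathcal B_{\rm loc}$.*

*Then (2.2) holds near every point with $u=\mathrm{id}$. In particular, $L_n\leadsto L$.*

*Proof.* After an affine change of variables, the point is $0$ and $\Sigma(0)=I$. Substitute $z=rx$ and multiply the operators by $r^2$. This preserves the hypotheses and the conclusion, and it replaces the coefficients by $\Sigma_n(r\,\cdot)$ and $r\mu_n(r\,\cdot)$.

Fix a cutoff $\zeta$ equal to $1$ on the unit ball. For small dyadic $r$, (B1), (B2) and Lemma 3.1 give
$$\limsup_n\Bigl(\|\zeta(\Sigma_n(r\,\cdot)-I)\|_{\mathcal A}+\|\zeta\,r\mu_n(r\,\cdot)\|_{\mathcal B}\Bigr)\le Cr^{1/3}.$$
Fix $r$ small and work in the rescaled variables. By Lemma 3.1 and (B2), the operator $K_n=\zeta(L_n-\frac12\Delta)\mathcal R$ has norm at most $1/2$ on $\mathcal B$ for large $n$. Define
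$$\chi_n'=\mathcal R(1-K_n)^{-1}(\zeta e_n).$$
Then $\chi_n'\to0$ in $C^1$. On the unit ball, $\chi_n'-L_n\chi_n'=e_n$, so $\chi_n'$ is smooth there by elliptic regularity. The maps $u_n=\mathrm{id}+\chi_n+\chi_n'$ converge to the identity in $C^1$ and satisfy $L_nu_n=\mu+\chi_n'$. This proves (2.2). ∎

### 3.2 Coordinates with a smoother metric

In graph coordinates the metric is only as regular as the tangent planes. We improve it by smoothing the graph and moving each point normally as the smoothing is removed. Quadratic gains of this kind also underlie Reifenberg parameterizations [7] and the commutator estimate of [6].

For $p=1,2$, define
$$\omega_p(t)=t+\int_0^1\min(1,t/r)\,\omega(r)^p\,\frac{dr}r .$$
Young's inequality on the multiplicative group gives
$$\|t^{-p/3}\omega_p(t)\|_{L^{3/p}((0,1),dt/t)}\le C\bigl(1+\mathcal I(\omega)^{p/3}\bigr).\tag{3.1}$$

**Lemma 3.3 (Normal-flow coordinates).** *Suppose $\mathcal I(\omega)<\infty$. To each $h\in C_c^\infty(\mathbb R^d;\mathbb R^{D-d})$ with $\|Dh\|_\infty+[Dh]_\omega\le K$ one can assign a smooth diffeomorphism $\psi$ of $\mathbb R^d$ as follows. Put $\Phi=(\psi,h\circ\psi)$ and $G=D\Phi^\top D\Phi$. Then, with $C=C(K,\omega,d,D)$:*

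*(i) $\psi$ and $\psi^{-1}$ are $C$-Lipschitz;*

*(ii) $\operatorname{osc}_tD\Phi\le C\omega_1(t)$ and $\operatorname{osc}_tG\le C\omega_2(t)$;*

*(iii) for two such functions, $\|\psi-\tilde\psi\|_\infty\le C\|Dh-D\tilde h\|_\infty$.*

*Proof.* Monotonicity of $\omega$ and $\mathcal I(\omega)<\infty$ give $\omega(r)\le Cr^{1/3}$ on $(0,1]$. Let $\varphi$ be an even, smooth mollifier supported in the unit ball. Put $h_r=h*\varphi_r$ and $F_r(x)=(x,h_r(x))$ for $0\le r\le1$, with $h_0=h$.

We have $\partial_rh_r(x)=-\int Dh(x-ry)\,y\,\varphi(y)\,dy$. Thus $\partial_rh_r$, its derivatives, and the derivatives of $Dh_r$ are convolutions of $Dh$ with kernels of mean zero. It follows that
$$\|D^l\partial_rF_r\|_\infty\le C\omega(r)r^{-l}\quad(l=0,1,2),\qquad \|D^{l+1}F_r\|_\infty\le C\omega(r)r^{-l}\quad(l=1,2).$$
Define
$$v_r=-DF_r^\dagger\,\partial_rF_r,\qquad \mathbf n_r=\partial_rF_r+DF_r\,v_r=(I-P_{F_r})\,\partial_rF_r .$$
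Since $DF_r^\top DF_r\ge I$, both $\|D^lv_r\|_\infty$ and $\|D^l\mathbf n_r\|_\infty$ are at most $C\omega(r)r^{-l}$ for $l\le2$.

Solve $\partial_r\psi_r=v_r\circ\psi_r$ with $\psi_1=\mathrm{id}$, and set $\psi=\psi_0$. The flow is smooth up to $r=0$ because $h$ is smooth. Since $\int_0^1\omega(r)\,dr/r<\infty$, Gronwall's inequality gives
$$\|D\psi_r\|_\infty+\|(D\psi_r)^{-1}\|_\infty\le C,\qquad \|D^2\psi_r\|_\infty\le C\int_r^1\frac{\omega(t)}{t^2}\,dt\le\frac Cr .$$
This proves (i). Also $\|v_r-\tilde v_r\|_\infty\le C\|Dh-D\tilde h\|_\infty$, so Gronwall's inequality proves (iii).

Let $\Phi_r=F_r\circ\psi_r$, with metric $G_r$. Then $\partial_r\Phi_r=\mathbf n_r\circ\psi_r$. Differentiating $DF_r^\top\mathbf n_r=0$ in space yields
$$\partial_rG_r=-2\,D\psi_r^\top\bigl((\mathbf n_r\cdot\nabla^2F_r)\circ\psi_r\bigr)D\psi_r .$$
The right side contains two factors that are each controlled by $\omega$. Consequently, for $l=0,1$,
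$$\|D^l\partial_rD\Phi_r\|_\infty\le C\omega(r)r^{-1-l},\qquad \|D^l\partial_rG_r\|_\infty\le C\omega(r)^2r^{-1-l}.$$
The maps $D\Phi_1$ and $G_1$ are $C$-Lipschitz. Integrating from $r=1$ to $r=0$ proves (ii). ∎

### 3.3 Main convergence result

**Theorem 3.4 (Convergence in $\rho$ suffices).** *Let Assumption 2.1 hold and let $\mathcal I(\omega)<\infty$. Let $\phi_n$ be charts such that, for some $s>0$,*
$$s\le\sigma_{\min}(D\phi_n)\le\sigma_{\max}(D\phi_n)\le s^{-1},\qquad \sup_n[P_{\phi_n}]_\omega<\infty,\qquad \rho(\phi_n,\phi_\star)\to0 .$$
*Form $L_{\phi_n}$ from ambient data $(b_n,\Lambda_n)$ that converge uniformly to $(b,\Lambda)$ and satisfy $\sup_n[\Lambda_n]_\omega<\infty$. Then $\phi_n\to\phi_\star$ uniformly and $L_{\phi_n}\leadsto L_\star$. In particular, the conclusions of Lemma 2.4 hold.*

The modulus is imposed on the projector and not on the Jacobian. Tangential oscillations such as those in [12, Lemma 3.4(iii)] are allowed, so $\phi_n$ need not converge even in $H^1$.

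*Proof.* The maps $\phi_n$ and $P_{\phi_n}$ are equicontinuous and converge in $L^2$, so they converge uniformly. In particular, $\Sigma_{\phi_n}>0$ for large $n$. We verify (2.2) near a fixed $z_0\in\Omega$.

**Step 1: Graph coordinates.** Rotate $\mathbb R^D$ so that the target tangent plane at $z_0$ is $\mathbb R^d\times\{0\}$. Write $\phi_n=(\kappa_n,\phi_n^\perp)$ and $\phi_\star=(\kappa,\phi_\star^\perp)$. Choose a ball $W$ about $z_0$ on whose closure $\kappa$ is an embedding and, for large $n$,
$$\|P_{\phi_n}-P_{\phi_\star}(z_0)\|_{\rm op}\le\tfrac12 .$$
Then $\sigma_{\min}(D\kappa_n)\ge s/2$ on $W$.

Let $Q\Subset\kappa(W)$ be a ball about $\kappa(z_0)$. For large $n$, the degree of $\kappa_n|_W$ over each point of $Q$ equals that of $\kappa$, which is $\pm1$. Since $\det D\kappa_n$ has constant sign on $W$, each point of $Q$ has exactly one preimage in $W$. The inverses $\kappa_n^{-1}:Q\to W$ are smooth and $(2/s)$-Lipschitz, and they converge uniformly to $\kappa^{-1}$.

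Put $h_n=\phi_n^\perp\circ\kappa_n^{-1}$. Its derivative is a fixed smooth function of $P_{\phi_n}\circ\kappa_n^{-1}$. Hence $h_n\to\phi_\star^\perp\circ\kappa^{-1}$ in $C^1(Q)$ and $\sup_n[Dh_n]_\omega<\infty$. Multiply all these functions by one cutoff in $Q$ that equals $1$ near $\kappa(z_0)$.

**Step 2: Normal-flow coordinates.** Apply Lemma 3.3 to $h_n$ and to its limit, obtaining $(\psi_n,\Phi_n,G_n)$ and $(\psi,\Phi,G)$. By (iii), $\psi_n\to\psi$ and $\Phi_n\to\Phi$ uniformly. By (ii), the $D\Phi_n$ are equicontinuous, so $D\Phi_n\to D\Phi$ uniformly. Now (ii), (3.1) and (B1) show that $G_n\to G$ in $\mathcal G$.

On a small fixed ball about $\psi^{-1}(\kappa(z_0))$ we have $\Phi_n=\phi_n\circ\alpha_n$, where $\alpha_n=\kappa_n^{-1}\circ\psi_n$. The $\alpha_n$ are uniformly Lipschitz and converge uniformly to $\alpha=\kappa^{-1}\circ\psi$. Form $L_{\Phi_n}$ from $(b_n\circ\alpha_n,\Lambda_n\circ\alpha_n)$, and $L_\Phi$ from $(b\circ\alpha,\Lambda\circ\alpha)$.

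The matrices $\Sigma_{\Phi_n}$ and $G_n^{-1}$ converge uniformly, and their oscillations are at most $C(\omega+\omega_1)$. Hence they converge in $\mathcal A_{\rm loc}$. Two applications of Lemma 3.1 give
$$\Gamma[G_n]\to\Gamma[G],\qquad \mu_{\Phi_n}\to\mu_\Phi\qquad\text{in }\mathcal B_{\rm loc},$$
where the second limit uses (2.1).

**Step 3: Return to the original coordinates.** Lemma 3.2 with $\chi_n=0$ provides maps $u_n$ satisfying (2.2) for $L_{\Phi_n}$ and $L_\Phi$. The maps $\alpha_n^{-1}=\psi_n^{-1}\circ\kappa_n$ are defined and converge uniformly on a fixed neighborhood of $z_0$. By Lemma 2.2, each quantity in (2.2) transforms by composition. Thus $u_n\circ\alpha_n^{-1}$ and $\alpha^{-1}$ satisfy (2.2) for $L_{\phi_n}$ and $L_\star$. Lemma 2.3(i) completes the proof. ∎

## 4 Spurious Drift When the Condition Fails

In this section $d\ge2$, $\mathcal I(\omega)=\infty$, and all generators use the exact data $(b,\Lambda)$. We add normal wrinkles one scale at a time, as in Nash's construction [14], and mollify the normal to avoid a loss of derivatives, as in [6]. The wrinkles are chosen so that their cubic self-interactions add up to a prescribed drift.

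### 4.1 Scales and triads

The first lemma uses the discretizing sequence of Oskolkov [15].

**Lemma 4.1 (Choice of scales).** *Given $m\in\mathbb N$ and $R\ge4$, there are frequencies $k_1,\dots,k_N$, amplitudes $a_j>0$, and a partition $J_1,\dots,J_m$ of the indices such that*
$$k_1\ge R,\qquad k_{j+1}\ge Rk_j,\qquad \sum_{j\in J_t}a_j^3k_j=1\quad(1\le t\le m),$$
$$\sum_ja_j\min(1,k_jr)\le\frac{\omega(r)}R\quad(r>0).$$

*Proof.* Since $\mathcal I(\omega)=\infty$, we have $\omega(r)/r\to\infty$ as $r\to0$. Set $r_0=1$. Let $r_{i+1}$ be the largest $r\le r_i$ for which
$$\omega(r)\le\tfrac12\omega(r_i)\qquad\text{and}\qquad\frac{\omega(r)}r\ge2\,\frac{\omega(r_i)}{r_i}.$$
Then $r_{i+1}\le r_i/4$, and one of the two inequalities is an equality at $r_{i+1}$.

If the first is an equality, then $\int_{r_{i+1}}^{r_i}\omega^3r^{-2}dr\le8\omega(r_{i+1})^3/r_{i+1}$. If the second is, the integral is at most $4\omega(r_i)^3/r_i$. Therefore $\sum_i\omega(r_i)^3/r_i=\infty$. Splitting at $r_i=r$ and summing two geometric series also gives
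$$\sum_i\omega(r_i)\min(1,r/r_i)\le4\omega(r).$$

Choose $l$ with $4^l\ge R$, and keep a residue class modulo $l$ on which $\sum\omega(r_i)^3/r_i$ diverges. Discard the terms with $r_i>1/R$. On the remaining terms use frequencies $1/r_i$ and amplitudes $\omega(r_i)/(4R)$. Take $m$ consecutive finite blocks, reducing the last amplitude in each block so that its cubic sum is $1$. ∎

A *triad* is a triple $\xi=(\xi_1,\xi_2,\xi_3)$ in $\mathbb R^d$ with sum zero and with $\xi_1,\xi_2$ linearly independent. Its profile is
$$H(y)=\sum_{i=1}^3\cos(\xi_i\cdot y).$$
For positive definite matrices $g$ and $\Sigma$, write $\langle\eta,\eta'\rangle=\eta^\top g^{-1}\eta'$ and $\Sigma(\eta)=\eta^\top\Sigma\eta$. Define the $d\times d$ matrix
$$T_\xi=\frac14\sum_{(i,j,l)}\xi_j\Bigl[\frac{\Sigma(\xi_l)}{\Sigma(\xi_i)}\langle\xi_i,\xi_i\rangle\,\xi_i-\langle\xi_i,\xi_l\rangle\,\xi_l\Bigr]^\top,\tag{4.1}$$
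where the sum runs over the permutations of $(1,2,3)$.

**Lemma 4.2 (Cell problem).**

*(i) There is an odd $\mathbb R^d$-valued trigonometric polynomial $X(y)$, depending smoothly on $(g,\Sigma)$, such that the vector-valued bilinear form*
$$E=\nabla^2X-g^{-1}\nabla H\otimes\nabla^2H$$
*satisfies $\Sigma:E=0$. The form $E$ has no constant term. For every $\beta\in\mathbb R^d$, the constant term of $E(\beta,g^{-1}\nabla H)$ is $g^{-1}T_\xi\beta$.*

*(ii) If $\xi_3\cdot v=0$ and $\xi_1\cdot v\ne0$, then $v^\top T_\xi v<0$.*

*Proof.* **(i)** The function $g^{-1}\nabla H\,(\Sigma:\nabla^2H)$ is odd, so it has no constant term. Divide its mode of frequency $\eta$ by $-\Sigma(\eta)$ to obtain $X$. Then $\Sigma:E=0$, and $E$ is odd.

Three elements of $\{\pm\xi_1,\pm\xi_2,\pm\xi_3\}$ sum to zero only when they are a permutation of $\xi$ or of $-\xi$. The coefficient of $g^{-1}\nabla H$ at frequency $\xi_i$ is $\frac{\mathrm i}2g^{-1}\xi_i$. The coefficient of $E$ at frequency $-\xi_i$ is
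$$\frac{\mathrm i}4\sum_{(j,l)}g^{-1}\xi_j\otimes\Bigl[\xi_l\xi_l^\top-\frac{\Sigma(\xi_l)}{\Sigma(\xi_i)}\xi_i\xi_i^\top\Bigr],$$
summed over the two orderings of the other indices. Multiply these coefficients, sum over $i$, and add the complex conjugate. The result is $g^{-1}T_\xi\beta$.

**(ii)** Scale $v$ so that $\xi_1\cdot v=1=-\xi_2\cdot v$. In the first term of (4.1) only $l=3$ contributes, and in the second only $i=3$. Hence
$$4v^\top T_\xi v=-\Sigma(\xi_3)\Bigl(\frac{\langle\xi_1,\xi_1\rangle}{\Sigma(\xi_1)}+\frac{\langle\xi_2,\xi_2\rangle}{\Sigma(\xi_2)}\Bigr)-\langle\xi_3,\xi_3\rangle<0.\qquad∎$$

### 4.2 The drift created by wrinkles

**Proposition 4.3 (Cubic drift).** *Let $\phi$ be a chart with metric $g$ and with $\Sigma_\phi>0$. Let $\nu$ be a smooth unit normal field along $\phi$, and put $\beta=D\phi^\dagger\Lambda\nu$. Let $\xi^1,\dots,\xi^m$ be triads and let $A_1,\dots,A_m\in C_c^\infty(\Omega)$. Then there are charts $\Phi^R\to\phi$ in $C^{1,\omega}$, as $R\to\infty$, such that*
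$$L_{\Phi^R}\leadsto L_\phi+V\cdot\nabla,\qquad V=\sum_{t=1}^mA_t^3\,g^{-1}T_{\xi^t}\beta,$$
*where $T_{\xi^t}$ is evaluated at $(g(z),\Sigma_\phi(z))$.*

*Proof.* Take the scales of Lemma 4.1. Constants below are independent of $R$, $N$ and $j$, and all limits are as $R\to\infty$. We write $o_{\mathcal X}(1)$ for a term tending to $0$ in $\mathcal X$. All perturbations will be supported in the compact set $\bigcup_t\operatorname{supp}A_t$. Put
$$\lambda_j=a_jk_j^{1/3},\qquad \epsilon=\sum_ja_j,\qquad \delta_j=k_j^{-1}\Bigl(1+\sum_{i<j}a_ik_i\Bigr).$$
Then $\lambda_j\le1$, $\|\lambda\|_{\ell^3}^3=m$ and $\epsilon\le CR^{-1/3}$. Moreover,
$$k_j^{1/3}\delta_j=k_j^{-2/3}+\sum_{i<j}\lambda_i(k_i/k_j)^{2/3},\qquad\text{so}\qquad\|(k_j^{1/3}\delta_j)_j\|_{\ell^3}\le CR^{-2/3}.\tag{4.2}$$

We use the submultiplicative norms $|f|_j=\|f\|_\infty+k_j^{-1}\|Df\|_\infty$, taken over that compact set. For functions $f_j$ supported there, $\operatorname{osc}_rf_j\le2|f_j|_j\min(1,k_jr)$. Thus (B1) and Young's inequality give
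$$\Bigl\|\sum_jf_j\Bigr\|_{B^s_{\infty,q}}\le C\bigl\|(k_j^s|f_j|_j)_j\bigr\|_{\ell^q},\qquad 0<s<1.\tag{4.3}$$

**Step 1: Construction.** Let $H_t$ be the profile of $\xi^t$. For $j\in J_t$, set
$$w_j(z)=a_jk_j^{-1}A_t(z)H_t(k_jz).$$
Starting from $\Phi_1=\phi$, define
$$\tilde\nu_j=(I-P_{\Phi_j})\nu,\qquad \nu_j=\tilde\nu_j*\varphi_{1/k_j},\qquad \Phi_{j+1}=\Phi_j+w_j\nu_j ,$$
and let $\Phi=\Phi^R=\Phi_{N+1}$. For large $R$, the mollification is defined near the support of $w_j$.

Since $|\tilde\nu_j|\le1$, we have $\|D^l\nu_j\|_\infty\le Ck_j^l$ for $l\le2$. Therefore $Y_j:=D(w_j\nu_j)$ satisfies $|Y_j|_j\le Ca_j$. It follows that
$$\|D\Phi_j-D\phi\|_\infty\le C\epsilon,\qquad \|D^2\Phi_j\|_\infty\le Ck_j\delta_j .$$
The first bound shows inductively that each $\Phi_j$ is an immersion when $R$ is large. Lemma 4.1 gives $\operatorname{osc}_r(D\Phi-D\phi)\le C\omega(r)/R$, so $\Phi\to\phi$ in $C^{1,\omega}$.

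The two bounds also give $\|\tilde\nu_j-\nu\|_\infty\le C\epsilon$ and $\|D\tilde\nu_j\|_\infty\le Ck_j\delta_j$. The usual mollification estimates then yield
$$|\nu_j-\tilde\nu_j|_j\le C\delta_j,\qquad |\nu_j-\nu|_j\le C(\epsilon+\delta_j),\qquad |w_jD\nu_j|_j\le Ca_j\delta_j .$$
Now $Y_j=\nu_j\nabla w_j^\top+w_jD\nu_j$ and $D\Phi_j^\top\tilde\nu_j=0$. Hence
$$|Y_j-\nu\nabla w_j^\top|_j\le Ca_j(\epsilon+\delta_j),\qquad |D\Phi_j^\top Y_j|_j\le Ca_j\delta_j .$$
The metrics $G_j$ of $\Phi_j$ satisfy $G_{j+1}-G_j=D\Phi_j^\top Y_j+Y_j^\top D\Phi_j+Y_j^\top Y_j$. Therefore
$$|G_{j+1}-G_j-\nabla w_j\nabla w_j^\top|_j\le Ca_j(\delta_j+\epsilon a_j).$$

Put $w=\sum_jw_j$ and $\gamma=\sum_j\nabla w_j\nabla w_j^\top$, and let $G$ be the metric of $\Phi$. By (4.2), (4.3) and Hölder's inequality,
$$D\Phi=D\phi+\nu\nabla w^\top+o_{\mathcal A}(1),\qquad G=g+\gamma+o_{\mathcal G}(1).\tag{4.4}$$
By (4.3) again, $\nabla w$ is bounded in $\mathcal A$ and $\gamma$ is bounded in $\mathcal G$. Both tend to $0$ uniformly.

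**Step 2: The coefficients.** By (B1), both $G-g$ and $\nabla w\nabla w^\top$ are $o_{\mathcal A}(1)$, and so is $G^{-1}-g^{-1}$. Thus $D\Phi^\dagger=D\phi^\dagger+g^{-1}\nabla w\,\nu^\top+o_{\mathcal A}(1)$, and
$$\Sigma_\Phi=\Sigma_\phi+(g^{-1}\nabla w)\beta^\top+\beta(g^{-1}\nabla w)^\top+o_{\mathcal A}(1).\tag{4.5}$$
The Christoffel symbols of the first kind are linear in the metric. For $\nabla w_j\nabla w_j^\top$ they equal $\nabla w_j\otimes\nabla^2w_j$. Hence (4.4) and Lemma 3.1 give
$$\Gamma[G]=\Gamma[g]+\sum_jg^{-1}\nabla w_j\otimes\nabla^2w_j+o_{\mathcal B}(1),\tag{4.6}$$
and the sum is bounded in $\mathcal B$. In particular, $\Sigma_\Phi$ is bounded in $\mathcal A_{\rm loc}$ and converges uniformly to $\Sigma_\phi$, while $\mu_\Phi$ is bounded in $\mathcal B_{\rm loc}$.

**Step 3: The corrector.** Let $X_t(z,y)$ and $E_t(z,y)$ be given by Lemma 4.2 for the triad $\xi^t$ and the matrices $(g(z),\Sigma_\phi(z))$. Define
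$$\chi=\sum_t\sum_{j\in J_t}a_j^2k_j^{-1}A_t^2X_t(z,k_jz),\qquad \mathcal E=\sum_t\sum_{j\in J_t}a_j^2k_jA_t^2E_t(z,k_jz).$$
Then $\chi\to0$ in $C^1$. By (4.3), $D\chi$ is bounded in $\mathcal G$, so $D\chi=o_{\mathcal A}(1)$. Direct differentiation gives
$$\Bigl\|\nabla^2\chi-\sum_jg^{-1}\nabla w_j\otimes\nabla^2w_j-\mathcal E\Bigr\|_\infty\le C\sum_ja_j^2\to0 .$$
Thus $\mathcal E$ is bounded in $\mathcal B$. By construction, $\Sigma_\phi:\mathcal E=0$.

We have $L_\Phi(\mathrm{id}+\chi)=\frac12\Sigma_\Phi:\nabla^2\chi+\mu_\Phi+D\chi\,\mu_\Phi$. The last term is $o_{\mathcal B}(1)$ by Lemma 3.1. Also, $D\Phi^\dagger b-\frac12\Sigma_\Phi:\Gamma[g]$ converges uniformly to $\mu_\phi$. Using (2.1) and (4.6), and then (4.5), we obtain
$$\begin{aligned}L_\Phi(\mathrm{id}+\chi)&=\mu_\phi+\tfrac12\Sigma_\Phi:\mathcal E+o_{\mathcal B}(1)\\&=\mu_\phi+\mathcal E(\beta,g^{-1}\nabla w)+o_{\mathcal B}(1).\end{aligned}\tag{4.7}$$

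**Step 4: The resonant terms.** Put $p=\sum_t\sum_{i\in J_t}a_iA_t(\nabla H_t)(k_iz)$. By (4.3), $\nabla w-p=o_{\mathcal A}(1)$, so we may replace $\nabla w$ by $p$ in (4.7).

Expand $\mathcal E(\beta,g^{-1}p)$ as a double sum over scales. The term $(i,j)$ is $a_ia_j^2k_j$ times a sum of boundedly many waves
$$f(z)\,e^{\mathrm i(k_i\eta+k_j\eta')\cdot z}.$$
Here the smooth, compactly supported amplitudes $f$ and the nonzero vectors $\eta,\eta'$ range over fixed finite sets.

Let $l=\max(i,j)$. The prefactor is at most $k_l^{1/3}$. For large $R$, the frequency has length at least $ck_l$, unless $i=j$ and $\eta+\eta'=0$. After one integration by parts against a fixed test function, all nonresonant waves together contribute at most
$$C\sum_ll\,k_l^{-2/3}\le C\sum_ll\,R^{-2l/3}\to0 .$$
By Lemma 4.2(i), the resonant waves sum to
$$\sum_t\Bigl(\sum_{j\in J_t}a_j^3k_j\Bigr)A_t^3\,g^{-1}T_{\xi^t}\beta=V .$$
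Hence $\mathcal E(\beta,g^{-1}p)\to V$ in distributions.

To upgrade this convergence, decompose the product by Lemma 3.1. The paraproducts tend to $0$ in $\mathcal B$ because $\|p\|_\infty\to0$. The remainders are bounded in $L^\infty$ and converge to $V$ in distributions, so they converge in $\mathcal B_{\rm loc}$ by (B3). Thus (4.7) converges to $\mu_\phi+V$ in $\mathcal B_{\rm loc}$, and Lemma 3.2 finishes the proof. ∎

**Interpretation.** The vector $\beta$ measures the correlation between normal and tangential noise. It vanishes on the target chart, but not after a small tilt. For planar Brownian motion and a triad of unit vectors, (4.1) gives $T_\xi=-\frac9{16}I$. To leading order, a hexagonal wrinkle of slope $a$ and frequency $k$ on a plane tilted by $\theta$ then produces a drift of size $\frac9{16}\theta a^3k$. Divergence of $\mathcal I(\omega)$ supplies enough scales to compensate for an arbitrarily small tilt.

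### 4.3 Main non-convergence result

**Theorem 4.4 (Every drift occurs).** *Let Assumption 2.1 hold, with $2\le d<D$, and let $\mathcal I(\omega)=\infty$. For every smooth vector field $V$ on $\bar\Omega$ there are smooth embeddings $\phi_n$ such that, with the exact data $(b,\Lambda)$,*
$$\|\phi_n-\phi_\star\|_{C^{1,\omega}}\to0\qquad\text{and}\qquad L_{\phi_n}\leadsto L_\star+V\cdot\nabla .$$

*Proof.* Charts that are $C^1$-close to $\phi_\star$ are embeddings. Let $\mathcal V$ be the set of fields for which the conclusion holds. By (B3), Lemma 3.2 and Lemma 2.3(ii), $\mathcal V$ has the following closure property:

$(*)$ If $V_n\in\mathcal V$ are uniformly bounded and converge in distributions to a field $V$ that is smooth on $\bar\Omega$, then $V\in\mathcal V$.

Below, $g$ is the metric of $\phi_\star$, and $T_t=T_{\xi^t}$ is evaluated at $(g,\Sigma_\star)$.

**Step 1: Tilting.** Since $\bar\Omega$ is contractible and $D>d$, the target has a smooth unit normal field $\nu$. For $\ell\in C^\infty(\bar\Omega)$ and small $\theta>0$, put $\phi_\theta=\phi_\star+\theta\ell\nu$. We have $D\phi_\theta^\top\nu=\theta\nabla\ell$. Normalizing $(I-P_{\phi_\theta})\nu$ therefore gives a unit normal
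$$\nu_\theta=\nu-\theta D\phi_\star g^{-1}\nabla\ell+O(\theta^2).$$
Since $\Lambda=D\phi_\star\Sigma_\star D\phi_\star^\top$, it follows that
$$D\phi_\theta^\dagger\Lambda\nu_\theta=-\theta\,\Sigma_\star\nabla\ell+O(\theta^2).$$

Apply Proposition 4.3 to $\phi_\theta$ with amplitudes $-\theta^{-1/3}A_t$. As $\theta\to0$, we have $\phi_\theta\to\phi_\star$ in $C^2$, and the coefficients of the resulting limit operators converge uniformly. Lemma 2.3(ii) shows that
$$\sum_tf_t\,g^{-1}T_t\Sigma_\star\nabla\ell\in\mathcal V\tag{4.8}$$
whenever $f_t=A_t^3$ with $A_t\in C_c^\infty(\Omega)$. Every continuous function on $\bar\Omega$ is a bounded, locally uniform limit of such cubes. By $(*)$, (4.8) holds for all $f_t\in C^\infty(\bar\Omega)$.

**Step 2: Choosing the triads.** Since $d\ge2$, Lemma 4.2(ii) provides, for each $z\in\bar\Omega$ and each unit vector $v$, a triad with $T_\xi(z)^\top v\ne0$. By compactness, finitely many triads suffice. For these, $S=\sum_tT_tT_t^\top$ is positive definite on $\bar\Omega$. Given $V$, the smooth fields $\eta_t=\Sigma_\star^{-1}T_t^\top S^{-1}gV$ satisfy
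$$\sum_tg^{-1}T_t\Sigma_\star\eta_t=V .$$

**Step 3: Oscillating the tilt.** In (4.8) take
$$\ell_K=K^{-1}\sum_{i=1}^d\sin(Kz^i),\qquad f_{t,K}=2\sum_{i=1}^d(\eta_t)_i\cos(Kz^i).$$
The fields $f_{t,K}\nabla\ell_K$ are uniformly bounded and converge to $\eta_t$ in distributions as $K\to\infty$. Hence the fields in (4.8) converge to $V$, and $(*)$ gives $V\in\mathcal V$. ∎

## 5 Consequences for Learned Dynamics

For $s,K>0$, let $\mathcal H(s,K,\omega)$ be the class of charts whose Jacobians have singular values in $[s,s^{-1}]$ and which satisfy $[P_\phi]_\omega\le K$. We use exact data throughout this section.

**Corollary 5.1 (The threshold).** *Let $2\le d<D$, and suppose that $\phi_\star$ satisfies the inequalities defining $\mathcal H(s,K,\omega)$ strictly. The following are equivalent:*

*(i) $\mathcal I(\omega)<\infty$.*

*(ii) For sequences in $\mathcal H(s,K,\omega)$, $\rho(\phi_n,\phi_\star)\to0$ implies $L_{\phi_n}\leadsto L_\star$.*

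*(iii) For such sequences, $\rho(\phi_n,\phi_\star)\to0$ implies convergence of the mean first-passage times in Lemma 2.4.*

*For $\omega(r)=r^\alpha$ with $0<\alpha\le1$, these hold exactly when $\alpha>1/3$. For $\omega(r)\asymp r^{1/3}|\log r|^{-c}$ near $0$, they hold exactly when $c>1/3$.*

*Proof.* Theorem 3.4 and Lemma 2.4 give (i) ⇒ (ii) ⇒ (iii). If $\mathcal I(\omega)=\infty$, apply Theorem 4.4 with $V=\lambda e_1$. The resulting charts converge in $\rho$ and eventually lie in $\mathcal H(s,K,\omega)$. By Lemma 2.4 and Dynkin's formula, their mean passage times converge to a number at most $\operatorname{diam}\Omega/(\lambda-\|\mu_\star\|_\infty)$. For large $\lambda$ this is smaller than the true value, so (iii) fails. ∎

**Corollary 5.2 (From $\rho$-risk to passage times).** *Suppose $\mathcal I(\omega)<\infty$. Let $\hat\phi_m$ be random charts in a fixed class $\mathcal H(s,K,\omega)$, with $\mathbb E\rho(\hat\phi_m,\phi_\star)^2\to0$. Then the stopped path laws and mean first-passage times of the decoder-side dynamics converge in probability to those of the target.*

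*Proof.* Every subsequence has a further subsequence along which $\rho(\hat\phi_m,\phi_\star)\to0$ almost surely. Apply Theorem 3.4 along it. ∎

The algorithm of [12] uses a different latent SDE, obtained by applying Itô's formula to the encoder $\pi$. Its drift is $D\pi\,b+\frac12\Lambda:\nabla^2\pi$ and its covariance is $D\pi\,\Lambda\,D\pi^\top$. Hill and Ye show that the two drift formulas can differ for a fixed imperfect chart [12, Proposition 4.6]. The difference can survive in the limit of zero loss.

**Corollary 5.3 (Encoder versus decoder).** *Let $2\le d<D$, let $V$ be smooth on $\bar\Omega$, and let $\pi$ be a smooth extension of $\phi_\star^{-1}$. There are decoders $\phi_n\to\phi_\star$ in $C^{1,1/3}$ with the following properties.*

*(i) The reconstruction, tangent-bundle and inverse-consistency losses of $(\pi,\phi_n)$ tend to $0$ uniformly on the target manifold.*

*(ii) The decoded encoder-pullback process converges in law to the target.*

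*(iii) The decoded decoder-side process converges in law to the image under $\phi_\star$ of the diffusion with coefficients $(\mu_\star+V,\Sigma_\star)$.*

*All processes are stopped as in Lemma 2.4.*

*Proof.* Take the charts of Theorem 4.4 with $\omega(r)=r^{1/3}$. At $x=\phi_\star(z)$ the three losses are
$$|\phi_n(z)-x|^2,\qquad \tfrac12\|P_{\phi_n}(z)-P_{\phi_\star}(z)\|_F^2,\qquad \|D\pi(x)D\phi_n(z)-I_d\|_F^2 .$$
Convergence in $C^1$ gives (i). By Itô's formula and $\pi\circ\phi_\star=\mathrm{id}$, the encoder-pullback coefficients equal $(\mu_\star,\Sigma_\star)$ for every $n$, which gives (ii). Part (iii) follows from Lemma 2.4. ∎

For the Müller–Brown dynamics studied in [12], the choice $V=-\mu_\star$ removes the potential altogether, although all three losses tend to zero.

## 6 Discussion and Future Work

The decoder-side formula contains second derivatives, but its stability is decided by the modulus of continuity of the tangent projector. Under the cubic Dini condition, the $\rho$-metric controls the dynamics. Without it, even $C^{1,\omega}$ convergence places no restriction on the limiting smooth drift. The effect requires $d\ge2$: on a curve, arclength coordinates remove the Christoffel symbols from (2.1).

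These results have three limitations. They concern the exact decoder-side coefficients and do not include the error of fitting those coefficients by further networks. The bound on $[P_\phi]_\omega$ must be imposed on the hypothesis class, since the $\rho$-loss does not supply it. Finally, Theorem 4.4 shows that bad charts exist, and it does not say whether a particular optimizer finds them.

**Future work.** A quantitative form of Theorem 3.4 would turn bounds on the $\rho$-risk into rates for passage times. It would also be useful to know whether (4.1) can be estimated from a trained decoder and subtracted from its drift.
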